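# Two Pairs Suffice: A Short Proof of Consistency for the Nearest Neighbor Win Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Win Ratio analyses compare treated and control patients in pairs, and what they estimate depends on how the pairs are formed. Even and Josse [2025] showed that nearest neighbor pairing estimates an identifiable individual-level causal effect, in randomized trials and in observational studies. We give a short, self-contained proof of this result. It bounds the mean squared error by looking at only two matched pairs, with no bias–variance decomposition, Voronoi weights or finite covers of the feature space. A packing argument then settles a case that belongs to the original statement but is not covered by the original proof. Compactness of the feature space is not needed, and continuity in either one of the two arms is enough.

## 1 Introduction

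Many clinical studies record several outcomes of unequal importance. The Win Ratio [Pocock et al., 2012] and Generalized Pairwise Comparisons [Buyse, 2010] summarize them by pairing treated with control patients and counting how often the treated patient does better. Write $y\succ y'$ when outcome $y$ is preferable to $y'$. In a randomized controlled trial (RCT), using all pairs estimates the population-level quantity

$$\mathbb P\big(Y_i(1)\succ Y_j(0)\big),$$

where $i$ and $j$ are independent patients. Even and Josse [2025] proposed to compare patients with the same features instead. Informally, their estimand is

$$\mathbb P\big(Y_i(1)\succ Y_j(0)\mid X_i=X_j\big).$$

Their main result (their Theorem 1, extended to observational data in their Theorem 2) is that nearest neighbor pairing estimates this quantity consistently.

The difficulty is that matches are inexact, and that a patient may be used in many pairs. In this paper, we handle both effects with one inequality. If each of $m$ patients is matched into the other arm, then

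$$\text{mean squared error}\;\le\;\frac1m+2\,\mathbb P(\text{two given patients share a match})+2\,(\text{mean matching error of one patient}).$$

Both of the last two terms vanish because matches become close.

### 1.1 Contributions and outline of the paper

Section 2 recalls the framework, Section 3 states the theorems, and Appendices A and B prove them. The proofs use only textbook measure theory and import no result on nearest neighbors.

The original proof splits the error into a conditional bias and a fluctuation. It controls the fluctuation through the weights of Voronoi cells, a negative correlation computation, a binomial estimate and a finite cover of an annulus. It controls the bias through uniform continuity and a second finite cover. Inequality (4) and the few lines of Lemma 1 replace all of these steps.

The original proof is written for controls matched to treated patients, and treats the opposite direction as symmetric. This symmetry requires a continuity assumption in each arm, whereas the RCT theorem makes only one. Lemma 2 proves the remaining case. Example 2 shows that an additional argument is unavoidable there, since that case is false on general compact metric spaces.

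### 1.2 Related works

**Formalization of pairwise comparisons.** Complete pairing gives a two-sample $U$-statistic, whose causal use was studied by Mao [2018]. Petit et al. [2025] and Parnas et al. [2026] use feature-conditional comparisons, including $k$-nearest neighbor estimates, to learn treatment rules. For the theorems considered here, the only earlier proof we know is that of Even and Josse [2025]. We keep from it the role of the probability of a shared match, and the observation that uniform tie-breaking makes this probability small at an atom.

**Matching methods.** Abadie and Imbens [2006] developed the large-sample theory of matching for average treatment effects. Sharpnack [2023] proved $L^2$-consistency of matching estimates of means in finite dimension, without smoothness. For pairwise comparisons, some regularity is required (Example 1).

**Nearest neighbor statistics.** The convergence of a nearest neighbor to its query point is due to Cover and Hart [1967]. The domination inequality (5), and its combination with approximation by continuous functions, are ideas of Stone [1977]. Azadkia and Chatterjee [2021] give a version with ties. We reprove the inequality by the classical volume bound and adapt the approximation to a function of two points.

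Closest to our argument, Hörmann and Strenger [2024, Lemmas 3 and 4] prove consistency of a dependence coefficient in metric spaces. They bound the probability of a shared neighbor by the triangle inequality and reduce the variance to one covariance, and we use both ideas. Their result concerns one sample, scalar responses and no distance ties, and they treat the mean and the variance separately. Here ties are allowed, and centering at the estimand merges the two computations.

## 2 Causal framework for matched pairwise comparisons

### 2.1 Definitions and assumptions

The patients $(X_i,T_i,Y_i(0),Y_i(1))$, $1\le i\le n$, are i.i.d. The features $X_i$ lie in a Borel set $\mathcal X\subset\mathbb R^p$, equipped with any norm. The treatment is $T_i\in\{0,1\}$, and the potential outcomes lie in a standard Borel space $\mathcal Y$.

**Assumption 1** (SUTVA). The observed outcome is $Y_i=Y_i(T_i)$.

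**Assumption 2** (Unconfoundedness). Given $X_i$, the treatment $T_i$ is independent of $(Y_i(0),Y_i(1))$.

**Assumption 3** (Positivity). For some $\eta>0$, the propensity $\mathbb P(T_i=1\mid X_i=x)$ always lies in $[\eta,1-\eta]$.

**Definition 1** (Win function). A win function is a measurable map $(y,y')\mapsto w(y|y')\in[0,1]$, for instance $\mathbf 1_{\{y\succ y'\}}$.

As in Even and Josse [2025], conditional expectations are computed from fixed transition kernels. We write $\nu_t(x,\cdot)$ for the law of $Y_i(t)$ given $X_i=x$, and set

$$q_1(x,y)=\int w(y'|y)\,\nu_1(x,dy'),\qquad q_0(x,y)=\int w(y|y')\,\nu_0(x,dy').$$

For $t\in\{0,1\}$, the continuity condition on arm $t$ is

$$(\mathrm C_t)\qquad x\mapsto q_t(x,y)\ \text{ is continuous on }\mathcal X\text{ for every }y\in\mathcal Y.$$

**Notations.** Let $\mathcal N_t=\{i:T_i=t\}$ and $n_t=|\mathcal N_t|$, and let $\mu_t$ be the law of $X_i$ given $T_i=t$. Bayes' formula and Assumption 3 give

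$$\mu_t\le\eta^{-2}\mu_{1-t}.\tag{1}$$

Given the treatments, the patients are independent. By Assumptions 1 and 2, those in arm $t$ have $(X_i,Y_i)\sim\mu_t(dx)\,\nu_t(x,dy)$. Limits "as $n_0,n_1\to\infty$" refer to this conditional law, with no restriction on $n_1/n_0$.

### 2.2 Pairings and Win Proportion estimators

**Complete pairing.** Using every treated–control pair gives

$$\hat\tau_{\rm Tot}=\frac1{n_0n_1}\sum_{i\in\mathcal N_1}\sum_{j\in\mathcal N_0}w(Y_i|Y_j).$$

**Nearest neighbor pairing.** Let $\sigma(i)$ minimize $\|X_i-X_k\|$ over the patients $k$ of the arm opposite to $i$. Set

$$\hat\tau^{(1)}_{\rm NN}=\frac1{n_1}\sum_{i\in\mathcal N_1}w(Y_i|Y_{\sigma(i)}),\qquad \hat\tau^{(0)}_{\rm NN}=\frac1{n_0}\sum_{i\in\mathcal N_0}w(Y_{\sigma(i)}|Y_i),$$

$$\hat\tau_{\rm NN}=\frac{n_1}n\,\hat\tau^{(1)}_{\rm NN}+\frac{n_0}n\,\hat\tau^{(0)}_{\rm NN}.\tag{2}$$

All estimators are set to $0$ if an arm is empty.

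Distance ties are broken uniformly at random, independently across patients and of the outcomes. This is the convention used in the proofs of Even and Josse [2025]. An arbitrary rule would not do: with constant features, it could match every control to the same treated patient.

### 2.3 From estimators to estimands

The mean score of a treated patient with features $x_1$ against an independent control with features $x_0$ is

$$H(x_1,x_0)=\int q_1(x_1,y)\,\nu_0(x_0,dy)=\int q_0(x_0,y)\,\nu_1(x_1,dy).\tag{3}$$

This function is jointly measurable, with values in $[0,1]$. By dominated convergence, $(\mathrm C_t)$ makes $H$ continuous in $x_t$ when the other argument is fixed. This is our only use of $(\mathrm C_t)$.

**Definition 2** (Estimands). The individual-level estimand of Even and Josse is $\tau_\star=\mathbb E[\tau_\star(X_i)]$, where $\tau_\star(x)=H(x,x)$. The population-level estimand is $\tau_{\rm pop}=\mathbb E[w(Y_i(1)|Y_j(0))]$, where $i\ne j$.

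## 3 Consistency of matching strategies

### 3.1 Complete and nearest neighbor pairings in the RCT setting

**Theorem 1** (Consistency, RCT). *Suppose that Assumptions 1–3 hold and that $T_i$ is independent of $X_i$. As $n_0,n_1\to\infty$, the following limits hold in $L^2$, and hence in probability.*

1. Complete pairing. *$\hat\tau_{\rm Tot}\to\tau_{\rm pop}$.*
2. Nearest neighbors. *If $(\mathrm C_1)$ or $(\mathrm C_0)$ holds, then $\hat\tau^{(0)}_{\rm NN}$, $\hat\tau^{(1)}_{\rm NN}$ and $\hat\tau_{\rm NN}$ all converge to $\tau_\star$.*

This contains Theorem 1 of Even and Josse [2025], whose second part assumes $(\mathrm C_1)$ and a compact $\mathcal X$. The first part is classical. The law of the features is arbitrary, and may be discrete, continuous or mixed. The continuity conditions, however, cannot both be dropped.

**Example 1.** In an RCT, let $X_i$ be uniform on $[0,1]$, let $Y_i(0)=Y_i(1)=X_i$, and let $w(y|y')=\mathbf 1_{\{y>y'\}}$. Then $\tau_\star=0$. The symmetry $x\mapsto1-x$ shows that each nearest neighbor estimator has mean $1/2$.

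**Remark 1** (The two directions of matching). Under $(\mathrm C_{1-t})$, that is, with continuity in the arm that supplies the matches, our proof for $\hat\tau_{\rm NN}^{(t)}$ works unchanged in any separable metric space. Under $(\mathrm C_t)$ alone, it uses the finite dimension of $\mathbb R^p$.

The next example, which is not used in the proofs, shows that compactness cannot replace finite dimension. It follows the pattern of known failures of nearest neighbor rules in metric spaces, which go back to work of Preiss on differentiation of measures [see Cérou and Guyader, 2006, Cesari and Colomboni, 2020].

**Example 2.** Consider a rooted tree in which each vertex of depth $k-1$ has $8^k$ children, at distance $2^{-k}$. Let $M_k$ be the number of vertices of depth $k$. The vertices and the ends (infinite rays from the root) form a compact space $\mathcal X$ for the path metric.

With probability $1/2$, let $X_i$ be the end obtained by choosing successive children uniformly. With probability $2^{-k-1}$, for $k\ge1$, let it be a uniform vertex of depth $k$. In an RCT, take $Y_i(1)=1$, $Y_i(0)=\mathbf 1_{\{X_i\text{ is a vertex}\}}$ and $w(y|y')=\mathbf 1_{\{y>y'\}}$. Then $(\mathrm C_1)$ holds and $\tau_\star=1/2$. A treated patient wins exactly when the matched control is at an end.

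Let $n_0=4^kM_k$ and $k\to\infty$. A treated patient at a vertex sits at an atom, and so is matched exactly with probability tending to one. For a treated patient at an end, the ancestor of depth $k$ is at distance $2^{-k}$, and it is absent from the controls with probability at most $\exp(-2^{k-1})$. Any end within that distance has the same ancestor of depth $k+1$. The controls contain such an end with probability at most $n_0/M_{k+1}\le2^{-k}$. Hence $\mathbb E[\hat\tau^{(1)}_{\rm NN}]\to0\ne\tau_\star$ along this sequence.

### 3.2 Nearest neighbor pairing in observational settings

Without randomization, the two arms have different feature distributions. The proof only needs them to be comparable in the sense of (1).

**Theorem 2** (Consistency, observational). *Suppose that Assumptions 1–3 hold, together with $(\mathrm C_1)$ or $(\mathrm C_0)$. As $n\to\infty$, in $L^2$ and hence in probability,*

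$$\hat\tau^{(t)}_{\rm NN}\to\mathbb E[\tau_\star(X_i)\mid T_i=t]\quad\text{for }t=0,1,\qquad\text{and}\qquad\hat\tau_{\rm NN}\to\tau_\star.$$

Theorem 2 of Even and Josse [2025] assumes both continuity conditions and a compact $\mathcal X$. Under their hypotheses, Lemma 2 is not needed.

## 4 Conclusion and open directions

The nearest neighbor Win Proportion is consistent because two given patients are, with high probability, matched to two distinct patients who resemble them. Inequality (4) holds at every sample size, so any quantitative version of these two facts gives a rate. Our argument concerns matching with replacement for a fixed distance. It would be useful to have equally short arguments for matching without replacement and for distances learned from the data.

## A Proof: RCT setting

### A.1 Proof of Theorem 1.2

Fix $t$ and condition on the treatments. We show, without using randomization, that $\hat\tau^{(t)}_{\rm NN}$ converges in $L^2$ to $\theta=\int\tau_\star(x)\,\mu_t(dx)$.

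Relabel the features in arm $t$ as $X_1,\dots,X_m$, with $m\ge2$. Relabel those in the other arm as $X'_1,\dots,X'_N$, viewed as the start of an infinite i.i.d. sequence. Let $X_i^*=X'_{\sigma(i)}$, let $R_i=\|X_i-X_i^*\|$, and let $W_i$ be the score of the $i$-th pair. Put $h(x,x')=H(x,x')$ if $t=1$, and $h(x,x')=H(x',x)$ if $t=0$. The two quantities

$$c_N=\mathbb P\big(\sigma(1)=\sigma(2)\big),\qquad b_N=\mathbb E\big|h(X_1,X_1^*)-\tau_\star(X_1)\big|$$

do not depend on $m$.

**Reduction to two pairs.** Given all features and matches, the outcomes are independent. On $\{\sigma(1)\neq\sigma(2)\}$, the first two pairs involve four distinct patients, so the conditional mean of $(W_1-\theta)(W_2-\theta)$ equals

$$\big(h(X_1,X_1^*)-\theta\big)\big(h(X_2,X_2^*)-\theta\big).$$

All factors lie in $[-1,1]$. Using this expression also on $\{\sigma(1)=\sigma(2)\}$ therefore changes the expectation by at most $2c_N$. Replacing it by $(\tau_\star(X_1)-\theta)(\tau_\star(X_2)-\theta)$ changes the expectation by at most a further $2b_N$. This last product has mean zero, since its factors are independent and centered. Expanding the square and using the exchangeability of the $W_i$, we get

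$$\mathbb E\big[(\hat\tau^{(t)}_{\rm NN}-\theta)^2\big]\le\frac1m+\big|\mathbb E[(W_1-\theta)(W_2-\theta)]\big|\le\frac1m+2c_N+2b_N.\tag{4}$$

**Control of $c_N$.**

**Lemma 1.** *As $N\to\infty$, we have $R_i\to0$ almost surely, and $c_N\to0$.*

*Proof.* By (1), $X_i$ lies almost surely in the support of $\mu_{1-t}$. Each ball around such a point is almost surely visited by the sequence $(X'_k)$, so $R_i\to0$.

Let $K_N\ge1$ be the number of indices $k\le N$ minimizing $\|X_1-X'_k\|$. A shared match forces $\|X_1-X_2\|\le R_1+R_2$. When $X_1=X_2$, a shared match has probability $1/K_N$ given the features. Thus

$$c_N\le\mathbb P\big(0<\|X_1-X_2\|\le R_1+R_2\big)+\mathbb E\big[\mathbf 1_{\{X_1=X_2\}}/K_N\big].$$

Since $\mathbb P(X_2=X_1\mid X_1)=\mu_t(\{X_1\})$, on $\{X_1=X_2\}$ the point $X_1$ is almost surely an atom of $\mu_t$, and hence of $\mu_{1-t}$. It then occurs infinitely often in $(X'_k)$, so $K_N\to\infty$. Both terms tend to zero by dominated convergence. ∎

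**Control of $b_N$.** Under $(\mathrm C_{1-t})$, the function $h$ is continuous in its second argument. Since $X_1^*\to X_1$ almost surely, dominated convergence gives $b_N\to0$. With (4), this finishes the case treated by the original proof.

Under $(\mathrm C_t)$, the function $h$ is continuous in its first argument, and we use the following lemma.

**Lemma 2.** *If $h$ is continuous in its first argument, then $b_N\to0$.*

*Proof.* By (1), $b_N$ is at most $\eta^{-2}$ times its value when $X_1$ is drawn from $\mu=\mu_{1-t}$. We may therefore assume that $(Z_0,\dots,Z_N)=(X_1,X'_1,\dots,X'_N)$ are i.i.d. with law $\mu$.

*Packing.* Given these points, let $P_{jk}$ be the probability that index $j$ picks $k$ when choosing uniformly among its nearest neighbors in the other $N$ points. We claim that $\sum_jP_{j0}\le3^p$.

Translate so that $Z_0=0$. If $s\geq 1$ other points sit at $0$, each has $P_{j0}=1/s$, so together they contribute $1$. For each remaining $j$ with $P_{j0}>0$, write $Z_j=r_ju_j$ with $r_j>0$ and $\|u_j\|=1$. For two such indices with $r_j\ge r_k$,

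$$r_j\le\|Z_j-Z_k\|\le(r_j-r_k)+r_k\|u_j-u_k\|,$$

so $\|u_j-u_k\|\ge1$. The open balls of radius $1/2$ around the $u_j$ and around $0$ are thus disjoint, and they lie in a ball of radius $3/2$. Comparing volumes, there are at most $3^p-1$ such indices, which proves the claim.

For measurable $f\ge0$, exchanging $Z_0$ and $Z_j$ in the $j$-th term now gives

$$\mathbb E[f(X_1^*)]=\sum_j\mathbb E[P_{0j}f(Z_j)]=\sum_j\mathbb E[P_{j0}f(Z_0)]\le3^p\int f\,d\mu.\tag{5}$$

*Approximation.* For a bounded continuous $g$ on $\mathcal X$ and $\delta>0$, let

$$f_\delta(x')=\sup\big\{|h(x,x')-g(x)|:\ x\in\mathcal X,\ \|x-x'\|<\delta\big\}.$$

By continuity in $x$, the supremum can be restricted to a countable dense subset of $\mathcal X$, so $f_\delta$ is measurable. The same continuity gives $f_\delta(x')\downarrow|\tau_\star(x')-g(x')|$ as $\delta\downarrow0$. By the triangle inequality,

$$|h(X_1,X_1^*)-\tau_\star(X_1)|\le\mathbf 1_{\{R_1\ge\delta\}}+f_\delta(X_1^*)+|g(X_1)-\tau_\star(X_1)|.$$

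Take expectations and apply (5) to $f_\delta$. Letting $N\to\infty$ and then $\delta\downarrow0$ yields

$$\limsup_Nb_N\le(3^p+1)\int|g(x)-\tau_\star(x)|\,\mu(dx).$$

Bounded continuous functions are dense in $L^1(\mu)$, so the right-hand side can be made arbitrarily small. ∎

**Conclusion.** Under either continuity condition, the right-hand side of (4) tends to zero as $m,N\to\infty$, for both values of $t$. In an RCT, $\mu_0$ and $\mu_1$ both equal the law of the features, so $\theta=\tau_\star$. Finally, by (2), $\hat\tau_{\rm NN}$ is a convex combination of $\hat\tau^{(0)}_{\rm NN}$ and $\hat\tau^{(1)}_{\rm NN}$, so it has the same limit. ∎

### A.2 Proof of Theorem 1.1

This is the usual $U$-statistic count. In an RCT, given the treatments, the variables $w(Y_i|Y_j)-\tau_{\rm pop}$ with $(i,j)\in\mathcal N_1\times\mathcal N_0$ are centered and bounded by $1$. Two of them are independent unless their pairs share a patient, and each pair shares a patient with at most $n_0+n_1$ pairs, itself included. Hence

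$$\mathbb E\big[(\hat\tau_{\rm Tot}-\tau_{\rm pop})^2\big]\le\frac{n_0n_1(n_0+n_1)}{(n_0n_1)^2}=\frac1{n_0}+\frac1{n_1}.\qquad∎$$

## B Proof: observational setting

*Proof of Theorem 2.* Let $\theta_t=\mathbb E[\tau_\star(X_i)\mid T_i=t]$. Appendix A.1 shows, without randomization, that the conditional mean of $(\hat\tau^{(t)}_{\rm NN}-\theta_t)^2$ given the treatments tends to zero as $n_0,n_1\to\infty$. This conditional mean is at most $1$, and $n_t/n\to\mathbb P(T_i=t)>0$ almost surely for both values of $t$. Dominated convergence gives $\hat\tau^{(t)}_{\rm NN}\to\theta_t$ in $L^2$. By (2), and since all terms are bounded,

$$\hat\tau_{\rm NN}\longrightarrow\mathbb P(T_i=1)\,\theta_1+\mathbb P(T_i=0)\,\theta_0=\tau_\star\quad\text{in }L^2.\qquad∎$$
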